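# Iterating the LZ78 transform: a strict hierarchy and two thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LZ78 transform of Ding, Gorle, Jeong, Sagan and Weissman maps a sequential probability assignment (SPA) to another SPA, so it can be applied again. In this work, we determine what $k$ applications do to a zero-order model. We first show that the asymptotic log loss on an individual sequence is non-increasing in $k$, and that every non-increasing sequence of losses in $[0,\ln A]$ occurs, where $A$ is the alphabet size. Next, we find the cost at length $n$. Uniformly in $k\ge2$, the worst-case finite-state regret has order $\varepsilon\ln(e/\varepsilon)$, where $\varepsilon=(\ln n)^{-2^{1-k}}$. It therefore vanishes exactly when $k=\log_2\ln\ln n-\omega(1)$. Finally, we show that Markov sources with positive transitions tolerate exponentially more iterations. Their redundancy rises from zero to a positive constant along a Gaussian curve centered at $k=\ln\ln n$, with width $\sqrt{\ln\ln n}$.

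## 1. The Iterated Lempel-Ziv Transform

The LZ78 transform [1] runs a separate copy of a given SPA at each node of the LZ78 tree. Ding et al. prove that one application makes a good zero-order SPA competitive with every finite-state SPA. We ask what further applications do.

Two effects compete. Each application gives the model more context, but it also cuts the data into shorter subsequences, each of which is learned from scratch. The first effect wins when the length goes to infinity first, and the second wins when the number of applications does. We quantify both and locate the crossover.

### 1.1 Background

**Notation and Definitions.** The alphabet $\mathcal A$ has size $A\ge2$ and contains $0$ and $1$. We write $x^n$ for a prefix of $\mathbf x$, $N(a|y)$ for the number of occurrences of $a$ in $y$, and $\hat H(y)$ for zero-order empirical entropy in nats. The quantity $\lambda_M(x)$ is the least per-symbol log loss of an $M$-state SPA on $x$, and $\lambda(\mathbf x)=\lim_M\limsup_n\lambda_M(x^n)$.

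The letter $K$ denotes positive constants that may change between lines. These and all implied constants are independent of $n$ and $k$.

Our base model is the Dirichlet mixture
$$q_0(a|w)=\frac{N(a|w)+\gamma}{|w|+A\gamma},\qquad\gamma>0.$$

The LZ78 parser starts at the root $\emptyset$. On reading $a$ at node $z$, it moves to $za$ if that node exists. Otherwise it creates $za$, ends the phrase and returns to the root. Let $c(y)$ count the phrases of $y$, including an unfinished one. For nonempty $y$, we use two standard bounds, from [2] and from Stirling's formula:
$$c(y)\le\frac{K|y|}{\ln(e|y|)},\qquad 0\le\ln\frac1{q_0(y)}-|y|\hat H(y)\le K\ln(e|y|).\tag{1}$$

### 1.2 Details of the Iterated Transform

**Definition 1.1 (Pieces).** Let $Y_z$ be the ordered list of symbols of $x$ read at node $z$, and let $m_z=|Y_z|$. The nonempty $Y_z$ are the *pieces* of $x$. Set $\Pi_0(x)=\{x\}$, and let $\Pi_k(x)$ be the multiset of all pieces of members of $\Pi_{k-1}(x)$. Write $N_k(x)=|\Pi_k(x)|$.

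A word $x$ has at most $c(x)$ pieces. Moreover,
$$N(a|Y_z)-2\le m_{za}\le(N(a|Y_z)-1)^+,\tag{2}$$
with equality on the right when the last phrase is finished.

**Definition 1.2 (Iterated transform).** Let $\phi(w)$ be the list $Y_z$ at the node where the parser stands after reading $w$. The transform of [1] is $\mathcal Tq(\cdot|w)=q(\cdot|\phi(w))$. We set
$$q_k=\mathcal T^kq_0,\qquad \ell_k(x)=\ln\frac1{q_k(x)},\qquad \rho_k(\mathbf x)=\limsup_{n\to\infty}\frac{\ell_k(x^n)}n.$$

Thus $q_k(\cdot|w)=q_0(\cdot|\phi^k(w))$, and $\phi^k(x^{t-1})$ is the part preceding time $t$ of the member of $\Pi_k(x^n)$ that contains time $t$. In particular, $\ell_k(x)=\sum_{y\in\Pi_k(x)}\ell_0(y)$. By [3, Theorem III.10], $\rho_1$ is the LZ78 compression rate.

**Remark 1.3 (Fixed points).** If $w$ has no repeated letter, then $\phi(w)=w$. Otherwise $|\phi(w)|<|w|$, because the parser leaves the root at the first repetition. So for $k\ge|w|$, the word $\phi^k(w)$ equals a repetition-free word $\phi^\infty(w)$. The limit of $q_k$ therefore makes only finitely many different predictions.

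**Remark 1.4 (Stacks).** Give each $z\in\mathcal A^*$ an infinite sequence $\xi_z$, called its *stack*. Whenever the parser stands at $z$, feed it the next unused symbol of $\xi_z$. This generates a sequence in which every $Y_z$ is a prefix of $\xi_z$.

### 1.3 Main Theoretical Results

#### 1.3.1 The Hierarchy on Individual Sequences

**Theorem 1.5.** *Every individual sequence satisfies*
$$\ln A\ge\rho_0\ge\lambda\ge\rho_1\ge\rho_2\ge\cdots\ge0.$$
*Conversely, if $\ln A\ge r_0\ge r_1\ge\cdots\ge0$, then some $\mathbf x$ satisfies $\ell_k(x^n)/n\to r_k$ for every $k\ge0$.*

*Proof sketch.* Splitting cannot increase empirical entropy, and for fixed $k$ there are only $o(n)$ pieces. For the converse, using one sequence as every stack shifts its list of losses by one place. We interleave it with constant stacks and pass to an inverse limit. The full proof is in Appendix B.

#### 1.3.2 Worst-Case Regret

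Put $\varepsilon_{n,k}=(\ln n)^{-2^{1-k}}$.

**Theorem 1.6.** *Fix $M\ge3$. For all sufficiently large $n$, uniformly in $k\ge2$,*
$$\max_{x^n}\left(\frac{\ell_k(x^n)}n-\lambda_M(x^n)\right)\asymp\varepsilon_{n,k}\ln\frac e{\varepsilon_{n,k}},\qquad\max_{x^n}N_k(x^n)\asymp n\,\varepsilon_{n,k}.$$
*More generally, let $q$ be any SPA satisfying the hypothesis of [1], namely*
$$\limsup_{n\to\infty}\max_{x^n}\left(\frac1n\ln\frac1{q(x^n)}-\hat H(x^n)\right)\le0.$$
*For $k(n)\ge2$, the worst-case $M$-state regret of $\mathcal T^{k(n)}q$ at length $n$ tends to zero if and only if $\log_2\ln\ln n-k(n)\to\infty$.*

The upper bounds rest on an inequality between consecutive levels of parsing.

**Lemma 1.7.** *For every nonempty word $x$,*
$$\sum_{y\in\Pi_1(x)}c(y)\le K\sqrt{|x|\,c(x)}.$$

*Proof sketch.* Long pieces have few phrases per symbol. Short pieces contain few minority symbols in total, since reading such a symbol at least halves $m_z$. Appendix A gives the full proof, together with sequences that attain the bounds of Theorem 1.6.

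#### 1.3.3 Markov Sources

Let $\Phi$ be the standard normal distribution function, and put
$$\Phi_{n,k}=\Phi\!\left(\frac{k-\ln\ln n}{\sqrt{\ln\ln n}}\right).$$

**Theorem 1.8.** *Let $P$ be a stationary Markov source of order $r\ge0$ whose transition probabilities are all positive. There is a constant $\Delta>0$ such that*
$$\lim_{n\to\infty}\ \sup_{k\ge1}\left|\frac1nD(P_{X^n}\|q_k)-\Delta\,\Phi_{n,k}\right|=0.$$

The main step describes the contexts passed to the base model when the source is memoryless.

**Lemma 1.9.** *Let $\mathbf X$ be i.i.d. with a positive PMF $p$. There is a PMF $\nu_p$, supported on the repetition-free words, such that for every word $u$, uniformly in $k\ge0$,*
$$\frac1n\,\mathbb E\,\#\{t\le n:\phi^k(X^{t-1})=u\}=\nu_p(u)\,\Phi_{n,k}+o(1).$$
*Moreover, $\nu_p(\emptyset)\ge\sum_{a\in\mathcal A}\nu_p(a)\ge1/(6A)$.*

If $\pi$ is the stationary law on states $s\in\mathcal A^r$, and $p_s$ is the next-symbol law in state $s$, then
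$$\Delta=\sum_s\pi(s)\sum_u\nu_{p_s}(u)\,D\big(p_s\,\|\,q_0(\cdot|u)\big).\tag{3}$$

*Proof sketch.* One parsing roughly multiplies the log-length of a typical piece by a uniform random variable on $[0,1]$. The number of parsings needed to reach bounded length is then roughly Poisson with mean $\ln\ln n$. Appendix C replaces this picture by an integral recursion with controlled errors.

### 1.4 Examples

**Example 1.10 (Separating consecutive levels).** Over the binary alphabet, let $\mathbf w_0=0101\cdots$, and let $\mathbf w_{k+1}$ be generated with every stack equal to $\mathbf w_k$. By Lemma B.1, $\rho_j(\mathbf w_k)=\ln2$ for $j\le k$, while $\rho_j(\mathbf w_k)=0$ for $j>k$.

**Example 1.11 (The counting sequence).** LZ78 does not compress the binary sequence $0,1,00,01,10,11,\ldots$ [2]. All its stacks equal $01\,0011\,00001111\cdots$, which a two-state SPA predicts with vanishing loss. By Theorem 1.5 and Lemma B.1, the counting sequence has $\rho_2=0$.

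Ding et al. suggest placing n-gram models or context tree weighting (CTW) at the nodes. With a fixed order or depth, these are mixtures of $M$-state SPAs for some $M$. Asymptotically, the second iterate matches or outperforms all such choices.

**Corollary 1.12.** *If $q$ is a mixture of $M$-state SPAs, then for every $\mathbf x$,*
$$\limsup_{n\to\infty}\frac1n\ln\frac1{\mathcal Tq(x^n)}\ge\rho_2(\mathbf x).$$

### 1.5 Computational Complexity

Evaluating $q_k$ takes one step in each of $k$ nested trees, so it uses $O(k)$ operations per symbol. It stores counts for $N_k$ copies of the base model. By Theorem 1.6, the worst-case number of copies has order $n/\sqrt{\ln n}$ for $k=2$ and $n/(\ln n)^{1/4}$ for $k=3$. It becomes linear in $n$ at the same threshold at which the regret stops vanishing.

## 2. Discussion: Related Work and Future Directions

The closest work is [1, 3], which treats $k=1$. The redundancy of LZ78 itself was studied by Plotnik, Weinberger and Ziv [4], Louchard and Szpankowski [5], and Savari [6]. We know of no earlier analysis for $k\ge2$.

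Lathrop and Strauss [7] found a normal sequence that LZ78 compresses, so $\lambda>\rho_1$ is possible. Sagan, Dembo, Ho and Weissman [8] obtain such a gap by drawing a random parameter at each node. Our construction adapts their idea of programming the nodes, using deterministic stacks and recursion. Jordon and Moser [9] separate PPM\* from LZ78 on a normal sequence. Theorem 1.5 gives infinitely many separations above LZ78 and identifies every possible pattern of losses.

Two tools are borrowed. Stack representations go back to Diaconis and Fulton [10]. Renewal theory is a standard approach to digital trees; see Janson [11].

Theorem 1.8 gives no convergence rate, and our formula for $\nu_p$ is an integral rather than a closed form. We also leave open sources with forbidden transitions.

## 3. Conclusion

Each further application of the LZ78 transform is asymptotically no worse on any sequence and strictly better on some. At length $n$, the price is slower learning. Finite-state guarantees survive about $\log_2\ln\ln n$ applications in the worst case, and about $\ln\ln n$ applications on positive Markov sources.

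## Appendix A. Proofs: Worst-Case Regret

**Proof of Lemma 1.7.** In each piece $y$, fix a most frequent letter. Call the other symbols *minority* symbols, and let $d(y)$ be their number.

At most $d(y)$ phrases of $y$ contain a minority symbol. The remaining phrases are runs of one letter, distinct except perhaps for the last. If there are $j\ge1$ of them, then $|y|\ge j(j-1)/2+1\ge j^2/4$. Hence
$$c(y)\le d(y)+2\sqrt{|y|}.\tag{4}$$

Put $n=|x|$, $c=c(x)$ and $T=\sqrt{n/c}\ge1$. By (1), pieces longer than $2^T$ contribute at most $Kn/T$ to the sum.

Along a phrase of $x$, the values $m_z$ decrease. By (2), reading a minority symbol $a$ at $z$ gives $m_{za}\le m_z/2$. Each phrase therefore reads at most $T+1$ minority symbols at nodes with $m_z\le2^T$. By (4) and Cauchy–Schwarz, the short pieces contribute at most $c(T+1)+2\sqrt{nc}$. Both contributions are $O(\sqrt{nc})$. ∎

**Proof of Theorem 1.6, upper bounds.** Let $|x|=n\ge3$, and put $C_k=\sum_{y\in\Pi_{k-1}(x)}c(y)$. Lemma 1.7 and Cauchy–Schwarz give $C_{k+1}\le K\sqrt{nC_k}$. Since $C_1\le Kn/\ln n$, induction gives
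$$N_k\le C_k\le Kn\,\varepsilon_{n,k}\qquad(k\ge1).\tag{5}$$
The constant is uniform in $k$ because the exponents $1,\frac12,\frac14,\ldots$ have a finite sum.

Define $\Gamma_k(x)=\sum_{y\in\Pi_k(x)}|y|\hat H(y)$. Concavity of entropy, (1) and Jensen's inequality give
$$\Gamma_{k+1}\le\Gamma_k,\qquad0\le\ell_k-\Gamma_k\le KN_k\ln(en/N_k).\tag{6}$$

Take an optimal $M$-state SPA for $x$, and form the uniform mixture over its $M$ starting states. Restart this mixture at every phrase. It loses at most $\ln M$ per phrase against the original SPA. Its prediction depends only on the current node, so its loss is at least $\Gamma_1(x)$. Thus
$$\Gamma_1(x)\le|x|\lambda_M(x)+c(x)\ln M.\tag{7}$$
Equations (5)–(7) give both upper bounds.

Now let $q$ satisfy the hypothesis of [1]. It is then positive on all words, and for each $\eta>0$,
$$\ln\frac1{q(y)}\le|y|\hat H(y)+\eta|y|+K_\eta\quad\text{for all }y.$$
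The regret of $\mathcal T^kq$ is therefore at most $\eta+K_\eta'\,\varepsilon_{n,k}$. It remains to note that $\varepsilon_{n,k}\to0$ exactly when $\log_2\ln\ln n-k\to\infty$.

**Lower bounds.** Choose the largest $d$ with $13d^22^d\le n$, and put $B=2^d$. Then $d\asymp\ln n$ and $n\asymp Bd^2$.

A *stem* is a word $1e_1\cdots e_d$ with each $e_i\in\{1,01\}$. The $B$ stems are prefix-free and have fewer than $3B$ nonempty prefixes. Concatenate the following words:

1. all nonempty prefixes of stems, in order of length;
2. for $j=1,\ldots,d$, the $B$ words $\sigma0^j$, where $\sigma$ runs through the stems in an order to be chosen for each $j$.

These words are the LZ78 phrases of their concatenation $x'$. Its length is at most $3B(2d+1)+Bd(3d+1)\le n$. Append zeros to obtain $x^n$. Appending symbols decreases neither the loss nor $N_k$, so we bound these from below on $x'$.

*The competitor.* Use three states, recording whether the number of trailing zeros is $0$, $1$ or at least $2$. In these states, predict $0$ with probability $1/2$, $1/d$ and $1-1/d$, respectively, and $1$ otherwise. Each word in item 1 costs $O(d)$. Each word in item 2 costs at most $d\ln2+O(\ln d)$. The padding costs $O(n/d)$. Hence, for all choices of the orders,
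$$n\lambda_M(x^n)\le Bd^2\ln2+O(Bd\ln d).\tag{8}$$

*Nodes that are proper prefixes of stems.* The lengths of their pieces do not depend on the orders. By Remark 1.4, different orders give different tuples of pieces. The products $\prod_zq_{k-1}(Y_z)$ over these nodes therefore sum to at most $1$ over the $(B!)^d$ choices. For some choice, the loss at these nodes is at least
$$d\ln B!\ge Bd^2\ln2-Bd.\tag{9}$$

*The other nodes.* For $0\le j<d$, the piece at $\sigma0^j$ is $0^{d-j}$. These pieces have total length at least $n/K$.

By (4), the pieces of $0^m$ have length at most $2\sqrt m$. After $k-1$ further splittings, all the resulting pieces therefore have length at most $b=4d^{2^{1-k}}\asymp1/\varepsilon_{n,k}$. This gives $N_k\ge n\varepsilon_{n,k}/K$. Also,
$$\ell_0(0^m)=\sum_{i=0}^{m-1}\ln\frac{i+A\gamma}{i+\gamma}\ge\frac{\ln(em)}K.$$
Since $\ln(em)/m$ decreases for $m\ge1$, these pieces cost at least $n\ln(eb)/(Kb)$. Combining this with (8) and (9), the regret is at least
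$$\frac1K\,\varepsilon_{n,k}\ln\frac e{\varepsilon_{n,k}}-K\,\frac{\ln\ln n}{\ln n}.$$
The second term is negligible because $\varepsilon_{n,k}\ge(\ln n)^{-1/2}$ for $k\ge2$.

For a general $q$, rename the letters so that $q(0|\emptyset)\le1/2$. Equation (9) still holds, and each of the constant pieces just counted costs at least $\ln2$. The regret is thus at least $\varepsilon_{n,k}/K$ for large $n$. ∎

**Proof of Corollary 1.12.** A mixture satisfies $\ln(1/q(y))\ge|y|\lambda_M(y)$. Applying (7) to each piece gives
$$\Gamma_2(x^n)\le\ln\frac1{\mathcal Tq(x^n)}+C_2\ln M.$$
Now use (5) and (6). ∎

## Appendix B. Proofs: The Hierarchy

By (5) and (6), $\ell_k(x^n)=\Gamma_k(x^n)+o(n)$ for each fixed $k$. The inequalities in Theorem 1.5 follow from (6), (7) and $\lambda_1=\hat H$. For the converse we need the following lemma.

**Lemma B.1.** *Generate $\mathbf x$ from stacks that depend only on depth and take finitely many values $\mathbf v_i$. Suppose $\mathbf v_i$ is used on a set of depths of density $\theta_i$. If $|F(y)|\le K|y|$ and the $\alpha_i$ are real, then*
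$$\limsup_n\Big|\frac1n\sum_{y\in\Pi_1(x^n)}F(y)-\sum_i\theta_i\alpha_i\Big|\le\sum_i\theta_i\delta_i,\qquad\text{where }\ \delta_i=\limsup_m\Big|\frac{F(v_i^m)}m-\alpha_i\Big|.$$

*Proof.* Fix $\eta>0$. A phrase of length $m$ takes $\theta_im$ symbols from copies of $\mathbf v_i$, up to an error of $\eta m+K_\eta$. Also, $|F(v_i^m)-\alpha_im|\le(\delta_i+\eta)m+K_\eta$. Sum these bounds over phrases and pieces, of which there are $o(n)$, and let $\eta\to0$. ∎

We apply the lemma to letter counts and to $F=\Gamma_j$. In the latter case the sum over pieces equals $\Gamma_{j+1}(x^n)$.

**Proof of the converse in Theorem 1.5.** Choose a PMF $p$ with entropy $r_0$, and let $r_\infty=\lim_kr_k$.

*Case $r_\infty=0$.* Put $\theta_k=r_{k+1}/r_k$, with $0/0=0$. Define $\Psi_k(\mathbf y)$ by using the stack $\mathbf y$ on a fixed set of depths of density $\theta_k$, and each constant stack $aaa\cdots$ on a fixed set of density $(1-\theta_k)p(a)$.

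Each $\Psi_k$ is continuous on the compact space $\mathcal A^{\mathbb N}$. By the finite intersection property, there are sequences $\mathbf x_k$ with $\mathbf x_k=\Psi_k(\mathbf x_{k+1})$ for all $k\ge0$.

Fix a letter $a$, and let $d_k=\limsup_n|N(a|x_k^n)/n-p(a)|$. Lemma B.1 gives $d_k\le\theta_kd_{k+1}$. Since $d_k\le1$ and $\prod_{j\ge k}\theta_j=0$, every $d_k$ is zero. Thus $\Gamma_0(x_k^n)/n\to r_0$ for all $k$.

Constant words have $\Gamma_j=0$. Induction on $j$ with Lemma B.1 therefore gives
$$\Gamma_j(x_k^n)/n\to r_0\,\theta_k\cdots\theta_{k+j-1}.$$
For $k=0$ this limit is $r_j$.

*Case $r_\infty>0$.* Let $\mathbf X$ be i.i.d. with law $p$. Markov's inequality gives $\Pr\{q_k(X^n)>n^2p(X^n)\}\le n^{-2}$. By Borel–Cantelli, almost surely $\liminf_n\ell_k(X^n)/n\ge r_0$. Since $\Gamma_k\le\Gamma_0$, some realization $\mathbf v$ has letter frequencies $p$ and satisfies $\Gamma_k(v^n)/n\to r_0$ for all $k$.

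Put $\beta=r_\infty/r_0$. If $\beta=1$, take $\mathbf x=\mathbf v$. Otherwise apply the first case to $r_k'=(r_k-r_\infty)/(1-\beta)$, which has $r'_0=r_0$. Use the stacks defining $\mathbf x_0$ with their densities multiplied by $1-\beta$, and use $\mathbf v$ on the remaining depths.

By Lemma B.1, the resulting sequence has letter frequencies $p$. For $k\ge1$ it also has $\Gamma_k/n\to\beta r_0+(1-\beta)r_k'=r_k$. ∎

## Appendix C. Proofs: Markov Sources

### C.1 Visit Counts

Fix a node $z_0$. Suppose the stacks in its subtree are independent, and that each $\xi_z$ is i.i.d. with all letter probabilities at least $\delta>0$. Let $P_z$ be the product of these probabilities along the path from $z_0$ to $z$. Let $U$ be the measure placing mass $P_z$ at $-\ln P_z$, for each $z$ in the subtree.

For $\mu\ge0$, define
$$m_{z_0}(\mu)=\lfloor\mu\rfloor,\qquad m_{za}(\mu)=\big(N(a|\xi_z^{m_z(\mu)})-1\big)^+.$$
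By (2), these are the piece lengths after $\lfloor\mu\rfloor$ finished phrases have read a symbol at $z_0$. Each $m_z(\mu)$ is nondecreasing in $\mu$ and independent of $\xi_z$.

**Lemma C.1.** *The measure $U$ gives mass at most $K$ to every unit interval. For $\mu\ge1$,*
$$\#\{z:\mu P_z\ge1\}\le K\mu,\qquad\sum_z\mathbb E\big|m_z(\mu)-\lfloor\mu P_z\rfloor\big|\le K\mu.$$

*Proof.* The measure $U$ counts the expected visits of $-\ln P_z$ along a random path. The steps are at least $-\ln(1-\delta)$, which gives the first claim. Summing over unit intervals then gives
$$\sum_{\mu P_z\ge1}\sqrt{\mu P_z}+\sum_{\mu P_z<1}(\mu P_z)^2\le\mu\int e^{-|\ln\mu-\tau|/2}\,U(d\tau)\le K\mu.\tag{10}$$
This also bounds the number of nodes with $\mu P_z\ge1$.

Define $b_z$ by the same recursion as $m_z$, without subtracting $1$. Then $b_z\ge m_z$, and $b_z$ is binomial with parameters $\lfloor\mu\rfloor$ and $P_z$. We have
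$$\mathbb E(b_{za}-m_{za})\le(1-\delta)\,\mathbb E(b_z-m_z)+1,$$
so $\mathbb E(b_z-m_z)\le1/\delta$.

If $\mu P_z\ge1$, it follows that $\mathbb E|m_z-\lfloor\mu P_z\rfloor|\le K\sqrt{\mu P_z}$. Otherwise $z\ne z_0$, and $m_z\le(b_z-1)^+\le b_z(b_z-1)$, which has mean at most $(\mu P_z)^2$. Now apply (10). ∎

### C.2 Proof of Lemma 1.9

Generate $\mathbf X$ from independent i.i.d. stacks with law $p$, and take $z_0=\emptyset$. Then $U$ is the renewal measure of the steps $-\ln p(X_i)$, whose mean is the entropy $H$ of $p$. The steps are bounded, so Wald's identity gives
$$U([0,\tau])=\tau/H+O(1).\tag{11}$$

We also use the renewal theorem [12]. If the steps are non-lattice, then $U((\tau,\tau+\eta])\to\eta/H$ for each $\eta>0$. If they are lattice with maximal span $\Lambda$, then $U(\{j\Lambda\})\to\Lambda/H$.

Fix $u$. Let $S_k(m)=\mathbb E\,\#\{t\le m:\phi^k(X^{t-1})=u\}$, interpolated linearly between integers. Set
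$$f_k(L)=e^{-L}S_k(e^L),\qquad h_k(v)=\frac Hv\int_{[0,v]}f_k(v-\tau)\,U(d\tau).$$
Both $S_k$ and $f_k$ are 1-Lipschitz, and $0\le f_k\le1$. Since $S_0\le1$, we have $f_0(L)\le e^{-L}$. Every estimate below is uniform in $k$.

**Step 1: One application.** Put $L^*=L-\ln(L/H)$ and $\mu=e^{L^*}=He^L/L$. Let $T=\sum_zm_z(\mu)$ be the length of the first $\lfloor\mu\rfloor$ phrases. Lemma C.1 and (11) give $\mathbb E|T-e^L|=O(e^L\ln L/L)$.

Since $m_z(\mu)$ is independent of $\xi_z$,
$$\mathbb E\,\#\{t\le T:\phi^{k+1}(X^{t-1})=u\}=\sum_z\mathbb E\,S_k(m_z(\mu))=\sum_{\mu P_z\ge1}S_k(\mu P_z)+O(\mu).$$
The last sum equals $\mu L^*h_k(L^*)/H$. Replacing $T$ by $e^L$ changes the left side by at most $\mathbb E|T-e^L|+1$. Therefore, for large $L$,
$$f_{k+1}(L)=h_k(L^*)+O(\ln L/L).\tag{12}$$

**Step 2: An integral recursion.** Let $\omega$ be real with $e^{i\omega\tau}=1$ on the support of $U$. This allows $\omega=0$, and all $\omega\in(2\pi/\Lambda)\mathbb Z$ in the lattice case. Constants may now depend on $\omega$. Put
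$$W_k^\omega(L)=\int_0^Lf_k(v)e^{-i\omega v}\,dv,\qquad\chi(L)=\int_1^L(v/H)^{-i\omega}\,\frac{dv}v.$$
By Fubini's theorem and (11),
$$\int_0^Lvh_k(v)e^{-i\omega v}\,dv=H\int_0^Lf_k(v)e^{-i\omega v}\,U([0,L-v])\,dv=\int_0^LW_k^\omega(v)\,dv+O(L).\tag{13}$$

Next, $e^{-i\omega L}=e^{-i\omega L^*}(L^*/H)^{-i\omega}+O(\ln L/L)$ and $dL^*/dL=1-1/L$. Integrating (12) gives
$$W_{k+1}^\omega(L)=\int_1^Lvh_k(v)e^{-i\omega v}\,d\chi(v)+O(\ln^2(eL)).$$
Since $|\chi''(v)|\le K/v^2$, integration by parts with (13) replaces the integrand by $W_k^\omega(v)$, at a cost of $O(\ln(eL))$. Thus, for $L\ge1$,
$$W_{k+1}^\omega(L)=\int_1^LW_k^\omega\,d\chi+R_{k+1}(L),\qquad|R_{k+1}(L)|\le K\ln^2(eL).$$
The same bound holds for $R_0:=W_0^\omega$, because $f_0(v)\le e^{-v}$. Iterating the recursion yields
$$W_k^\omega(L)=R_k(L)+\sum_{j=0}^{k-1}\int_1^LR_{k-1-j}(v)\,\frac{(\chi(L)-\chi(v))^j}{j!}\,d\chi(v).\tag{14}$$

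**Step 3: Solving the recursion.** If $\omega\ne0$, then $\chi$ is bounded, and (14) gives
$$W_k^\omega(L)=O(\ln^3(eL)).\tag{15}$$

If $\omega=0$, then $\chi(v)=\ln v$. Let $J_v$ be Poisson with mean $\ln(L/v)$. Equation (14) becomes
$$\frac{W_k^0(L)}L=\int_1^L\sum_{j=0}^{k-1}\Pr\{J_v=j\}\,R_{k-1-j}(v)\,\frac{dv}{v^2}+o(1).$$
For fixed $v$, Remark 1.3 shows that $R_j(v)$ is eventually constant in $j$. Call its final value $R_\infty(v)$.

As $L\to\infty$, the largest atom of $J_v$ tends to zero. The inner sum is therefore $R_\infty(v)\Pr\{J_v<k\}+o(1)$, uniformly in $k$. The integrand is dominated by $K\ln^2(ev)/v^2$. The central limit theorem and dominated convergence now give
$$\frac{W_k^0(L)}L=\nu_p(u)\,\Phi\!\left(\frac{k-\ln L}{\sqrt{\ln L}}\right)+o(1),\qquad\nu_p(u):=\int_1^\infty R_\infty(v)\,\frac{dv}{v^2}.\tag{16}$$

**Step 4: Removing the average.** We claim that $h_k(v)=W_k^0(v)/v+o(1)$.

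In the non-lattice case, divide $[0,v]$ into intervals of length $\eta$. The renewal theorem and the Lipschitz bound give an error of $O(\eta)+o(1)$, which proves the claim.

In the lattice case, define the $\Lambda$-periodic function
$$B_v(\theta)=\frac\Lambda v\sum_{j:\,0\le\theta+j\Lambda\le v}f_k(\theta+j\Lambda).$$
The renewal theorem gives $h_k(v)=B_v(v)+o(1)$. The Fourier coefficients of $B_v$ are $W_k^\omega(v)/v$. By (15), each coefficient with $\omega\ne0$ tends to zero.

Also, $|B_v(\theta)-B_v(\theta')|\le K(|\theta-\theta'|+1/v)$. A Fejér mean of large fixed order therefore approximates $B_v$ to any prescribed accuracy, uniformly in $k$ and in large $v$. This proves the claim.

Combining the claim with (12) and (16) gives $f_k(\ln n)=\nu_p(u)\Phi_{n,k}+o(1)$ for $k\ge1$. For $k=0$, both sides tend to zero.

**Step 5: Properties of $\nu_p$.** The estimate is uniform in $k$, so we may let $k\to\infty$ first. Thus $\nu_p(u)$ is the limiting expected frequency of $\phi^\infty(X^{t-1})=u$. In particular, $\nu_p$ is a PMF on the finite set of repetition-free words.

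For a word $y$, let $\kappa(y)$ count the times $t\le|y|$ with $|\phi^\infty(y^{t-1})|=1$. This count is additive over pieces. We show by induction that $|y|\le6A\kappa(y)-2A$ whenever $|y|\ge2$.

Call a piece *long* if its length is at least $2$. The root piece is long. By (2), every piece of length $1$ has a long parent.

- If only the root piece is long, then (2) gives $|y|\le4A$. Time $t=2$ shows that $\kappa(y)\ge1$, so the bound holds.
- If there are $i\ge2$ long pieces, then each is shorter than $y$, and at most $Ai$ pieces have length $1$. Hence $|y|\le6A\kappa(y)-2Ai+Ai\le6A\kappa(y)-2A$.

It follows that $\sum_a\nu_p(a)\ge1/(6A)$. Finally, a piece with a second symbol also has a first one, so $\nu_p(\emptyset)\ge\sum_a\nu_p(a)$. ∎

### C.3 Proof of Theorem 1.8

Call a time *deep* if the parser stands at depth at least $r$. The node then determines the Markov state. We may therefore generate the deep symbols from independent stacks, using the i.i.d. law $p_s$ at nodes ending in $s$.

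Let $V(s)$ count the deep times $t\le n$ in state $s$. Let $V(s,w)$ count those that also satisfy $\phi^k(X^{t-1})=w$. At most $r\,c(X^n)=o(n)$ times are not deep, so $\mathbb EV(s)=n\pi(s)+o(n)$.

By (1), $\ell_{k-1}(y)\le K|y|$ for all $y$. The times that are not deep therefore contribute $o(n)$ to the relative entropy. With $g_s(w)=D(p_s\|q_0(\cdot|w))$, the chain rule gives
$$D(P_{X^n}\|q_k)=\sum_{s,w}g_s(w)\,\mathbb EV(s,w)+o(n).\tag{17}$$

**Reduction to finitely many words.** Each time counted by $V(s,wa)$ is preceded in its level-$k$ piece by a time counted by $V(s,w)$ at which $a$ was read. Hence $\mathbb EV(s,wa)\le p_s(a)\,\mathbb EV(s,w)$. It follows that $\mathbb EV(s,w)\le n\,p_s(w)$, where $p_s(w)$ is the product probability.

Fix $\eta>0$. Words with $g_s(w)\le\eta$ contribute at most $\eta n$ to (17). By Hoeffding's inequality, the $p_s$-probability of the length-$j$ words with $g_s(w)>\eta$ decays exponentially in $j$. Since $g_s(w)\le K\ln(2+|w|)$, such words contribute at most $\eta n$ outside a finite set that depends on neither $n$ nor $k$.

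It therefore suffices to prove, for fixed $s$ and $u$ and uniformly in $k\ge1$, that
$$\mathbb E\,|V(s,u)-\beta V(s)|=o(n),\qquad\text{where }\ \beta=\nu_{p_s}(u)\,\Phi_{n,k}.\tag{18}$$

**Proof of (18).** Consider one of the finitely many nodes $z_0$ of depth $r$. For a vector $\mathbf m$ of lengths on its subtree, put
$$Z(\mathbf m)=\sum_{z\text{ ends in }s}\Big(\#\{j\le m_z:\phi^{k-1}(\xi_z^{j-1})=u\}-\beta m_z\Big).$$
This function is 1-Lipschitz in the $\ell^1$ norm. At the actual piece lengths, it equals the subtree's contribution to $V(s,u)-\beta V(s)$.

Let $c_+=Kn/\ln n$ bound the number of phrases. Fix an integer $J$. For $0\le i\le J$, put $\mu_i=i\lceil c_+/J\rceil$ and $\bar m_z^i=\lfloor\mu_iP_z\rfloor$. The actual vector $\mathbf m$ lies coordinatewise between $\mathbf m(\mu_i)$ and $\mathbf m(\mu_{i+1})$ for some random $i$. Lemma C.1 gives
$$\|\bar{\mathbf m}^{i+1}-\bar{\mathbf m}^i\|_1\le Kn/J+o(n),\qquad\mathbb E\|\mathbf m(\mu_i)-\bar{\mathbf m}^i\|_1=o(n).$$
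Consequently,
$$\mathbb E|Z(\mathbf m)|\le Kn/J+o(n)+\sum_{i=0}^J\mathbb E|Z(\bar{\mathbf m}^i)|.$$

Each $Z(\bar{\mathbf m}^i)$ is a sum of independent terms. Its variance is at most $\mu_i^2\sum_zP_z^2\le K\mu_i^2=o(n^2)$. To bound its mean, fix $\eta>0$ and consider two groups of nodes.

- If $\bar m_z^i\ge n^\eta$, then $\ln\ln\bar m_z^i=\ln\ln n+O_\eta(1)$. By Lemma 1.9, the term at $z$ has mean $o(\bar m_z^i)$. These lengths sum to $O(n)$.
- By Lemma C.1, the remaining lengths sum to at most $K\mu_i(\eta\ln n+1)\le K\eta n+o(n)$.

Letting $\eta\to0$ shows that $\mathbb E|Z(\bar{\mathbf m}^i)|=o(n)$. Letting $J\to\infty$ then proves (18). Together with (17), this gives the theorem with $\Delta$ as in (3).

Finally, $\nu_{p_s}$ gives positive mass to $\emptyset$ and to some letter $a$. The predictions $q_0(\cdot|\emptyset)$ and $q_0(\cdot|a)$ differ, so they cannot both equal $p_s$. Hence $\Delta>0$. ∎
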